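\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,natbib,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\KL}[2]{D_{\mathrm{KL}}[#1\|#2]}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tow}{tow}

\title{A variational proof that policy gradients track soft Q-learning\\ from any initial distribution, at the sharp rate $\gamma^{\log^* t}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex duality shows that the entropic policy gradient objective and soft Q-learning share their optimum. For discounted tabular problems, existing proofs that gradient ascent reaches this optimum assume that every state has positive initial probability, and Agarwal, Kakade, Lee and Mahajan asked whether this is necessary. We prove that it is not, at positive temperature, at zero temperature, and under any monotone annealing schedule. The proof uses the Donsker-Varadhan formula to show that $t$ exact softmax gradient steps do the work of about $\log^* t$ soft Bellman backups, where $\log^*$ is the iterated logarithm. This is sharp: at zero temperature the worst-case normalized optimality gap is $\gamma^{\log^* t}+o(1)$, uniformly in $t$, as the discount factor $\gamma$ tends to $1$.
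\end{abstract}

\section{Introduction and setting}

Policy gradients and soft Q-learning can be called equivalent in two senses:
\begin{itemize}
\item \emph{At optimality.} The maximizer of the regularized objective is the Gibbs policy of the soft Bellman fixed point. Following \citet{SCA}, \citet{RM} obtained this from the Donsker-Varadhan formula, rigorously for bandits and heuristically in general. The statement is now standard \citep{NJG,GSP}.
\item \emph{Along training.} Gradient ascent on that objective, which is not concave, finds what soft Q-learning finds. This is known when the initial state distribution has full support \citep{AKLM,MXSS,LLW}. At zero temperature the known rates contain a constant that depends on the trajectory of the algorithm.
\end{itemize}

Full support fails as soon as episodes begin in a fixed state. The gradient at a state is proportional to how often it is visited, so a policy may learn to avoid a region before learning how to behave there. Whether it always recovers was left open by \citet[Remark 5.1]{AKLM}. We answer this question, and determine how long the recovery takes.
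\begin{enumerate}
\item We prove that softmax policy gradient matches $k$ soft Bellman backups within a time given by a tower of exponentials of height $k$ plus an explicit, very slowly growing term (Theorem~\ref{thm:main}). No assumption is made on the initial distribution or the transitions, and the bound is uniform as the temperature tends to zero.
\item We deduce convergence to the soft Q-learning solution on all reachable states, for every nonincreasing temperature schedule (Theorem~\ref{thm:conv}). At zero temperature every constant step size is allowed.
\item We show that the height of the tower is optimal, including its leading constant (Theorem~\ref{thm:sharp}). Under full support, the tower collapses to a double exponential that nearly matches the lower bound of \citet{LWCC} (Proposition~\ref{prop:full}).
\end{enumerate}

We work in a Markov decision process (MDP) with a set $\cS$ of $n$ states, a set $\cA$ of $K\ge2$ actions, transitions $P$, rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. The initial distribution $\rho$ is arbitrary, and $\mu$ denotes the uniform distribution on $\cA$. At temperature $\beta\ge0$, the value and the objective are
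\begin{equation}
V^\pi_\beta(s)=\mathbb E_\pi\Big[\sum_{j\ge0}\gamma^j\big(r(s_j,a_j)-\beta\KL{\pi(\cdot|s_j)}{\mu}\big)\,\Big|\,s_0=s\Big],
\qquad J_\beta(\pi)=\langle\rho,V^\pi_\beta\rangle .
\end{equation}
Using Shannon entropy instead of relative entropy adds a constant to $J_\beta$ and leaves its gradient unchanged. We write $Q[V](s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')$. The occupancy $d^\pi(s)=\sum_j\gamma^j\,\mathbb P_{\rho,\pi}(s_j=s)$ satisfies $d^\pi\le H$ and
\begin{equation}\label{eq:flow}
d^\pi(s')=\rho(s')+\gamma\sum_{s,a}d^\pi(s)\pi(a|s)P(s'|s,a).
\end{equation}

The algorithm uses policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ and exact gradient steps $\theta_{t+1}=\theta_t+\eta\nabla_\theta J_{\beta_t}(\pi_{\theta_t})$, with $\eta>0$. Throughout we assume
\begin{equation}\label{eq:standing}
\beta_0\ge\beta_1\ge\dots\ge0,\qquad \eta H\beta_0<1 .
\end{equation}
Put $\pi_t=\pi_{\theta_t}$, $d_t=d^{\pi_t}$, $V_t=V^{\pi_t}_{\beta_t}$, $Q_t=Q[V_t]$ and $\alpha_t(s)=\eta d_t(s)$. By the policy gradient theorem \citep{MXSS}, the update is
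\begin{equation}\label{eq:pg}
\begin{aligned}
\theta_{t+1}(s,a)-\theta_t(s,a)&=x_t(s,a):=\alpha_t(s)\,\pi_t(a|s)\,A_t(s,a),\\
A_t(s,a)&:=Q_t(s,a)-\beta_t\log\big(K\pi_t(a|s)\big)-V_t(s).
\end{aligned}
\end{equation}
We have $\sum_a\pi_t(a|s)A_t(s,a)=0$, so the sum of the logits at each state is conserved. Shifting $\theta_0$, which changes no policy, we assume that $\sum_a\theta_t(s,a)=0$ for all $s,t$.

All upper bounds are expressed through the constants
\begin{equation}\label{eq:C}
R=H(1+\beta_0\log K),\qquad X=\eta HR,\qquad
C=\max\Big\{n,\ K,\ \frac1\eta,\ e^{\|\theta_0\|_\infty},\ \frac{8Re^{4X}}{1-\eta H\beta_0}\Big\}.
\end{equation}
In particular $C\ge8R\ge8H\ge8$. Finally, $\tow(0)=1$, $\tow(k+1)=2^{\tow(k)}$, and $\log^*x=\min\{k\ge0:\tow(k)\ge x\}$.

\section{The Gibbs variational principle along gradient ascent}

\subsection{Duality and policy improvement}

We first recall the formula on which the argument of \citet{RM} rests.

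\begin{proposition}\label{prop:dv}
\textbf{Donsker-Varadhan formula.} Let $\beta>0$, $q\in\mathbb R^{\cA}$, and let $p^*\propto\mu e^{q/\beta}$ be the Gibbs distribution. For every distribution $p$ on $\cA$,
\[
\langle p,q\rangle-\beta\KL p\mu=\beta\log\sum_a\mu(a)e^{q(a)/\beta}-\beta\KL p{p^*}.
\]
\end{proposition}
\begin{proof}
Average $\log(p/\mu)=\log(p/p^*)+q/\beta-\log\sum_a\mu(a)e^{q(a)/\beta}$ under $p$.
\end{proof}

For $\beta\ge0$ the soft Bellman operator is
\begin{equation}\label{eq:B}
(\B_\beta V)(s)=\max_p\big\{\langle p,Q[V](s,\cdot)\rangle-\beta\KL p\mu\big\}.
\end{equation}
It is a log-sum-exp for $\beta>0$ and a hard maximum for $\beta=0$. Soft Q-learning with exact synchronous updates produces the sequence $Q[\B_\beta^kV]$. The operator is nondecreasing in $V$, nonincreasing in $\beta$, and satisfies $\B_\beta(V+c)=\B_\beta V+\gamma c$ for constants $c$. It is thus a $\gamma$-contraction in the supremum norm, and its fixed point is $V^*_\beta=\max_\pi V^\pi_\beta$ \citep{GSP}. We set $Q^*_\beta=Q[V^*_\beta]$ and $J^*_\beta=\langle\rho,V^*_\beta\rangle$.

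At temperatures $\beta\le\beta_0$ all value functions take values in $[H-R,H]$, and $\B_\beta$ preserves this property. For the advantages we have
\begin{equation}\label{eq:Abounds}
A_t\ge-R,\qquad |x_t|\le X,\qquad \sqrt{\pi_t}\,A_t^2\le16R^2 .
\end{equation}
Indeed, $A_t\ge\gamma(H-R)-\beta_0\log K-H=-R$. Since $\sum_a\pi_tA_t=0$, this gives $|\pi_tA_t|\le R$, hence the second bound. The third follows from $|A_t|\le R+\beta_0\log(1/\pi_t)\le R(1+2\log(1/\pi_t))$ and $\pi^{1/4}\log(1/\pi)\le4/e$.

\begin{proposition}\label{prop:ascent}
\textbf{Improvement at every state.} Let
\[
G_t(s)=\langle\pi_{t+1}(\cdot|s),Q_t(s,\cdot)\rangle-\beta_t\KL{\pi_{t+1}(\cdot|s)}\mu-V_t(s),
\]
and $\xi=\max_a|x_t(s,a)|\le X$. Then
\[
V_{t+1}(s)-V_t(s)\ \ge\ G_t(s)\ \ge\ (1-\eta H\beta_0)\,e^{-2\xi}\,\alpha_t(s)\sum_a\big(\pi_t(a|s)A_t(s,a)\big)^2 .
\]
In particular $V_t$ and $Q_t$ are nondecreasing in $t$.
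\end{proposition}
\begin{proof}
Drop $s$ and $t$ from the notation. If $\alpha=0$ then $G=0$, so let $\alpha>0$. The new policy is $\pi'_a=\pi_ae^{x_a}/N$, with $N=\sum_a\pi_ae^{x_a}\le e^\xi$, and $G=\langle\pi',A\rangle-\beta\KL{\pi'}\pi$. Let $\Sigma=\sum_ax_a(e^{x_a}-1)$, a sum of nonnegative terms. Since $\sum_ax_a=0$, we have $\langle\pi',A\rangle=\Sigma/(\alpha N)$. Since $N\log N\ge N-1\ge\sum_a\pi_ax_a$, we have
\[
N\,\KL{\pi'}\pi=\sum_a\pi_ax_ae^{x_a}-N\log N\le\sum_a\pi_ax_a(e^{x_a}-1)\le\Sigma .
\]
Hence $G\ge(1-\alpha\beta)\Sigma/(\alpha N)$. The second inequality follows from $\alpha\beta\le\eta H\beta_0$ and $\Sigma\ge e^{-\xi}\sum_ax_a^2$.

Let $P'$ be the state transition matrix of $\pi_{t+1}$. The Bellman equation for that policy gives $V^{\pi_{t+1}}_{\beta_t}-V_t=\sum_{j\ge0}(\gamma P')^jG_t\ge G_t$. Finally $V_{t+1}\ge V^{\pi_{t+1}}_{\beta_t}$, because $\beta_{t+1}\le\beta_t$ and relative entropy is nonnegative.
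\end{proof}

\subsection{Local clocks and exploration}

The total step size received by state $s$ is $D_t(s)=\sum_{u<t}\alpha_u(s)$. We introduce a second clock $y_t(s)$, in which each step is divided by the partition function $Z_t(s)=\sum_ae^{\theta_t(s,a)}$, together with new coordinates $w_t$:
\[
h_t(s)=\frac{\alpha_t(s)}{Z_t(s)},\qquad y_t(s)=1+\sum_{u<t}h_u(s),\qquad w_t(s,a)=e^{-\theta_t(s,a)} .
\]
Since $\pi_t=1/(w_tZ_t)$, the update \eqref{eq:pg} gives
\begin{equation}\label{eq:w}
w_t\,\alpha_t\pi_t=h_t,\qquad w_tx_t=h_tA_t,\qquad w_{t+1}=w_te^{-x_t}.
\end{equation}
To first order, $w$ moves by $-hA$. The factor $\pi_t(a|s)$, which slows down the learning of rare actions, has disappeared.

\begin{proposition}\label{prop:clock}
\textbf{Logarithmic exploration.} For all $t,s,a,s'$:
\begin{enumerate}
\item[(i)] $w_t(s,a)\le Cy_t(s)$, \ $y_{t+1}(s)\le Cy_t(s)$, \ and \ $y_t(s)\le C(1+t)$;
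\item[(ii)] $D_t(s)\le(Cy_t(s))^K$;
\item[(iii)] $D_t(s')\ge C^{-1}\gamma P(s'|s,a)\log y_t(s)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By \eqref{eq:Abounds}, $-x_t\le R\alpha_t\pi_t\le X$. As $e^v\le1+e^Xv$ on $[0,X]$, \eqref{eq:w} gives $w_{t+1}\le w_t+Re^Xh_t\le w_t+Ch_t$. With $w_0\le C$ this proves the first bound. The logits sum to zero, so $Z_t\ge1$ and $h_t\le\eta H\le X\le C-1$. This proves the other two.

(ii) The logits sum to zero, so $e^{\theta_u(s,a)}=\prod_{b\ne a}w_u(s,b)\le(Cy_u)^{K-1}$. Therefore
\[
D_t=\sum_{u<t}Z_uh_u\le K(Cy_t)^{K-1}y_t\le(Cy_t)^K .
\]

(iii) By \eqref{eq:w} and (i),
\[
\sum_{u<t}\alpha_u(s)\pi_u(a|s)=\sum_{u<t}\frac{h_u(s)}{w_u(s,a)}\ge\frac1C\sum_{u<t}\frac{y_{u+1}(s)-y_u(s)}{y_u(s)}\ge\frac{\log y_t(s)}C .
\]
By \eqref{eq:flow}, $\alpha_u(s')\ge\gamma P(s'|s,a)\alpha_u(s)\pi_u(a|s)$, and we sum over $u$.
\end{proof}

\subsection{Proving the equivalence along training}

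We now show that whenever its clock $y$ is multiplied by a fixed factor, a state has performed an approximate soft Bellman backup.

\begin{proposition}\label{prop:backup}
\textbf{One backup.} Let $\delta\in(0,1]$ and $\lambda=C/\delta$. If $T\le t$ and $y_t(s)\ge\lambda^4y_T(s)$, then
\[
V_t(s)\ge(\B_{\beta_T}V_T)(s)-\delta\ge(\B_{\beta_0}V_T)(s)-\delta .
\]
\end{proposition}
\begin{proof}
We drop $s$. Let $p$ attain the maximum in \eqref{eq:B} for $\B_{\beta_T}V_T$, and set $\Delta=\B_{\beta_T}V_T-V_t$. For $T\le u<t$ we have $Q_u\ge Q_T$, $\beta_u\le\beta_T$ and $V_u\le V_t$. Hence
\begin{equation}\label{eq:lowerA}
\langle p,A_u\rangle=\langle p,Q_u\rangle-\beta_u\KL p\mu+\beta_u\KL p{\pi_u}-V_u\ \ge\ \Delta .
\end{equation}
In the other direction, $e^{-x}\le1-x+e^Xx^2/2$ for $|x|\le X$. So \eqref{eq:w} gives, for each action,
\[
h_uA_u\le w_u-w_{u+1}+e_u,\qquad e_u=\tfrac12e^Xh_u\,\alpha_u\pi_uA_u^2 .
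\]
If $\sqrt{\pi_u}\le1/(2\lambda)$, then \eqref{eq:Abounds} and $\alpha_uR\le X$ give
\[
e_u\le\frac{8RXe^X}{2\lambda}\,h_u\le\frac\delta2\,h_u .
\]
Otherwise $\pi_u\le4\lambda^2\pi_u^2$, and Proposition~\ref{prop:ascent} together with $h_u\le\eta H=X/R$ gives
\[
e_u\le\frac{2\lambda^2Xe^{3X}}{R(1-\eta H\beta_0)}(V_{u+1}-V_u)\le\frac{C\lambda^2}R(V_{u+1}-V_u).
\]
Both bounds are nonnegative, so $e_u$ is always at most their sum. Average over the action under $p$ and sum over $T\le u<t$. Using \eqref{eq:lowerA}, $w_t>0$, $w_T\le Cy_T$ and $V_t-V_T\le R$, we obtain
\[
(y_t-y_T)\Big(\Delta-\frac\delta2\Big)\le Cy_T+C\lambda^2\le2\delta\lambda^3y_T .
\]
Since $\lambda\ge8$, we have $y_t-y_T\ge(\lambda^4-1)y_T\ge4\lambda^3y_T$. Thus $\Delta\le\delta$.
\end{proof}

Chaining these backups through Proposition~\ref{prop:clock} gives our main result.

\begin{theorem}\label{thm:main}
\textbf{Policy gradients track soft Q-learning.} Let $\varepsilon\in(0,1]$, $k\ge0$, and $\tau_k=\tow\big(k+2+\log^*(C/\varepsilon)\big)$.
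\begin{enumerate}
\item[(a)] If $D_t(s)\ge\tau_k$, then $V_t(s)\ge(\B_{\beta_0}^kV_0)(s)-\varepsilon$.
\item[(b)] If $t\ge\tau_k$, then $J_{\beta_t}(\pi_t)\ge\langle\rho,\B_{\beta_0}^kV_0\rangle-\varepsilon$.
\end{enumerate}
Consequently, for every $t\ge1$,
\begin{equation}\label{eq:gap}
J^*_{\beta_0}-J_{\beta_t}(\pi_t)\ \le\ R\,\gamma^{\,\log^*t-\log^*(C/\varepsilon)-3}+\varepsilon .
\end{equation}
\end{theorem}
\begin{proof}
Let $\delta=\varepsilon/(3H)$, $\lambda=C/\delta$ and $W_k=\B_{\beta_0}^kV_0$. Define $E_0=1$ and $E_{k+1}=\exp(2\lambda^4E_k)$. We prove by induction on $k$ that, for all $s$ and $t$,
\begin{equation}\label{eq:ind}
D_t(s)\ge E_k\quad\Longrightarrow\quad V_t(s)\ge W_k(s)-2H\delta .
\end{equation}
For $k=0$ this is Proposition~\ref{prop:ascent}. Assume it for $k$, and let $D_t(s)\ge E_{k+1}$. Put $Y=\exp(\lambda^3E_k)$, so that $Y\ge\lambda^6$. Proposition~\ref{prop:clock}(ii) and $K\le C\le\lambda$ give $y_t(s)\ge Y^2/\lambda\ge\lambda^5Y$.

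Let $T$ be the first time at which $y_T(s)\ge Y$. Then $1\le T\le t$, and $y_T(s)\le\lambda Y$ by Proposition~\ref{prop:clock}(i). So Proposition~\ref{prop:backup} applies, and
\begin{equation}\label{eq:step}
V_t(s)\ge(\B_{\beta_0}V_T)(s)-\delta .
\end{equation}
Fix an action $a$. If $\gamma P(s'|s,a)\ge\delta/C^2$, Proposition~\ref{prop:clock}(iii) gives $D_T(s')\ge\delta\lambda^3E_k/C^3\ge E_k$, so $V_T(s')\ge W_k(s')-2H\delta$ by induction. Over the remaining $s'$ the weights $\gamma P(s'|s,a)$ sum to at most $n\delta/C^2\le\delta/R$, and $V_T\ge W_k-R$ everywhere. Hence
\[
Q_T(s,a)\ge Q[W_k](s,a)-2\gamma H\delta-\delta\qquad\text{for every }a .
\]
By \eqref{eq:B} and \eqref{eq:step}, $V_t(s)\ge W_{k+1}(s)-2(\gamma H+1)\delta=W_{k+1}(s)-2H\delta$. This proves \eqref{eq:ind}.

Let $F_k=\lambda^5E_k$. As $\lambda\ge8$, we have $F_{k+1}\le\exp(3\lambda^4E_k)\le2^{F_k}$. As $\lambda\le(C/\varepsilon)^2$ and $C/\varepsilon\ge8$, we have $F_0\le(C/\varepsilon)^{10}\le2^{2^{C/\varepsilon}}\le\tau_0$. Thus $E_k\le F_k\le\tau_k$, which proves (a).

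For (b), a state with $\rho(s)\ge\delta/C^2$ has $D_t(s)\ge\eta\rho(s)t\ge\delta F_k/C^3\ge E_k$. The other states have total mass at most $\delta/R$. So $\langle\rho,W_k-V_t\rangle\le2H\delta+\delta\le\varepsilon$.

For \eqref{eq:gap}, take $k=\log^*t-\log^*(C/\varepsilon)-3$. If $k<0$ the bound is trivial. Otherwise $\tau_k=\tow(\log^*t-1)<t$, and we combine (b) with $\|V^*_{\beta_0}-W_k\|_\infty\le R\gamma^k$.
\end{proof}

\subsection{Interpretation}

The argument has three steps:
\begin{enumerate}
\item Values never decrease, so progress made at a state is kept even if that state is later neglected.
\item In the coordinates $e^{-\theta}$, the Gibbs distribution cannot keep a positive advantage for long, since the coordinates would become negative. This yields one backup.
\item Conservation of the logits forces a state to pass on at least a logarithm of its clock to each successor. Each further backup therefore costs at most one exponential.
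\end{enumerate}
None of the steps needs a positive temperature: the exploration in step 3 comes from the softmax parameterization itself. When $\rho$ has full support, clocks need not be passed on and the bound improves.

\begin{proposition}\label{prop:full}
\textbf{Full support.} Suppose that $\rho_{\min}=\min_s\rho(s)>0$, and let $\varepsilon\in(0,1]$. Then $V_t\ge\B_{\beta_0}^kV_0-\varepsilon$ at every state as soon as
\[
t\ge\Big(\frac C{\varepsilon\rho_{\min}}\Big)^{28K^k}.
\]
\end{proposition}
\begin{proof}
Let $\delta=\varepsilon/H$, $\lambda=C/\delta$, $T_0=0$ and $T_{j+1}=\lceil(C/\rho_{\min})(\lambda^6(1+T_j))^K\rceil$. At every state, $D_{T_{j+1}}\ge\eta\rho_{\min}T_{j+1}\ge(\lambda^6(1+T_j))^K$. By Proposition~\ref{prop:clock}(ii) and (i), $y_{T_{j+1}}\ge\lambda^5(1+T_j)\ge\lambda^4y_{T_j}$. Proposition~\ref{prop:backup} gives $V_{T_{j+1}}\ge\B_{\beta_0}V_{T_j}-\delta$, whence $V_{T_k}\ge\B_{\beta_0}^kV_0-H\delta$.

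With $L=\lambda^7/\rho_{\min}\le(C/(\varepsilon\rho_{\min}))^{14}$ we have $1+T_{j+1}\le(L(1+T_j))^K$. Therefore $T_k\le L^{K+\dots+K^k}\le L^{2K^k}$, and we conclude by monotonicity of $V_t$.
\end{proof}

For example, take $\beta_0=0$, $\theta_0=0$, $K=3$, $n\ge H$, uniform $\rho$, and $n^{-O(1)}\le\eta\le H^{-2}$. Any fixed accuracy requires $k=O(H\log H)$ backups, and so is reached within $n^{2^{O(H\log H)}}$ steps. \citet{LWCC} construct MDPs with at most three actions and uniform $\rho$ that need $n^{2^{\Omega(H)}}$ steps. Their bound is thus optimal up to a factor $\log H$ in the top exponent.\footnote{Their action sets depend on the state and their rewards lie in $[-1,1]$. At zero temperature our proofs use only that each state has at most $K$ actions, and an affine rescaling of the rewards only rescales $\eta$.}

\section{Annealing and the sharp optimality gap}

Let $\cS_\rho$ be the set of states reachable from the support of $\rho$ by transitions of positive probability. It is closed under transitions. States outside it receive no gradient and do not affect the objective.

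\begin{theorem}\label{thm:conv}
\textbf{Convergence from any initial distribution.} Assume \eqref{eq:standing} and let $\beta=\lim_t\beta_t$. On $\cS_\rho$ we have $V_t\to V^*_\beta$ and $Q_t\to Q^*_\beta$. In particular $J_\beta(\pi_t)\to J^*_\beta$. If $\beta>0$, then $\pi_t$ converges on $\cS_\rho$ to the Gibbs policy $\pi^*\propto e^{Q^*_\beta/\beta}$.
\end{theorem}
\begin{proof}
On the support of $\rho$ we have $D_t(s)\to\infty$. By Proposition~\ref{prop:clock}(ii) and (iii) this property passes from a state to its successors, so it holds on $\cS_\rho$.

The sequence $V_t$ increases to a limit $V_\infty$, and $V_t\le V^*_{\beta_t}\le V^*_\beta$. For any $T$, the run restarted at $(\theta_T,\beta_T)$ satisfies \eqref{eq:standing}. Apply Theorem~\ref{thm:main}(a) to it, with $k$ arbitrarily large and $\varepsilon$ arbitrarily small. On $\cS_\rho$ this gives
\[
V_\infty\ge V^*_{\beta_T}\ge V^*_\beta-H(\beta_T-\beta)\log K .
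\]
Letting $T\to\infty$ shows that $V_\infty=V^*_\beta$ there. The limit of $Q_t$ follows, and so does that of $J_\beta(\pi_t)$, because $V_t\le V^{\pi_t}_\beta\le V^*_\beta$.

If $\beta>0$, let $p_t\propto e^{Q_t(s,\cdot)/\beta_t}$, which tends to $\pi^*(\cdot|s)$. By Proposition~\ref{prop:dv}, $\beta_t\KL{\pi_t(\cdot|s)}{p_t}=(\B_{\beta_t}V_t-V_t)(s)\to0$, and Pinsker's inequality concludes.
\end{proof}

The case $\beta_t\equiv0$ answers the question of \citet{AKLM}, for every step size. The asymptotic rates known under full support also survive, and at zero temperature the constant depends on neither $\rho$, $P$, $r$ nor $\gamma$.

\begin{proposition}\label{prop:rates}
\textbf{Asymptotic rates.} Let $\beta_t\equiv\beta$ and $\Delta_t=J^*_\beta-J_\beta(\pi_t)$. If $\beta>0$, then $\Delta_t$ tends to zero geometrically. If $\beta=0$, then $\limsup_t t\Delta_t\le n(K-1)/\eta$.
\end{proposition}
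\begin{proof}
We may assume that $\cS=\cS_\rho$. Let $\beta>0$ and $M_t=\|A_t\|_\infty$. By Proposition~\ref{prop:dv} and Hoeffding's lemma,
\[
0\le\B_\beta V_t-V_t=\beta\log\sum_a\pi_te^{A_t/\beta}\le\frac{M_t^2}{2\beta}.
\]
By contraction, $\sigma_t=\sum_s(V^*_\beta-V_t)(s)\le nHM_t^2/(2\beta)$. By Theorem~\ref{thm:conv}, $\pi_t$ and $d_t$ are bounded away from zero. So Proposition~\ref{prop:ascent} gives $\sigma_t-\sigma_{t+1}\ge cM_t^2$ for some $c>0$, and $\Delta_t\le\sigma_t$ decays geometrically.

Let $\beta=0$, and let $\nabla_t=(d_t\pi_tA_t)_{s,a}$ be the gradient. We may assume that $\Delta_t>0$ for all $t$. Summing the Bellman equation along trajectories gives the performance difference identities
\[
\Delta_t=\sum_{s,a}d_t\pi_t\,(V^*_0-Q^*_0),\qquad \Delta_t-\Delta_{t+1}=\sum_sd_{t+1}G_t .
\]
The first sum has at most $n(K-1)$ nonzero terms, and $A_t\to Q^*_0-V^*_0$. By Cauchy-Schwarz, $\Delta_t^2\le(1+o(1))\,n(K-1)\|\nabla_t\|_2^2$.

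The limit of $A_t$ is nonpositive and $\sum_a\pi_tA_t=0$, so $\pi_tA_t\to0$. Hence $x_t\to0$, and $\sum_{s,a}d_t(\pi_tA_t)^2=o(\|\nabla_t\|_2)$. The map $\theta\mapsto d^{\pi_\theta}$ is Lipschitz, so $d_{t+1}=d_t+O(\|\nabla_t\|_2)$. Proposition~\ref{prop:ascent} now gives
\[
\Delta_t-\Delta_{t+1}\ge(1-o(1))\,\eta\sum_{s,a}d_{t+1}d_t(\pi_tA_t)^2=(1-o(1))\,\eta\|\nabla_t\|_2^2 .
\]
Therefore $1/\Delta_{t+1}-1/\Delta_t\ge(\Delta_t-\Delta_{t+1})/\Delta_t^2\ge(1-o(1))\eta/(n(K-1))$, and we sum over $t$.
\end{proof}

These rates may set in only after a tower of steps. Consider a chain with states $1,\dots,m$, an absorbing goal $m+1$ with reward $1$ per step, and an absorbing sink with reward $1-\gamma$ per step. At a state $i\le m$ there are two actions: \emph{go} pays $0$ and leads to $i+1$, while \emph{quit} pays $1-\gamma$ and leads to the sink. The process starts at state $1$. Quitting is worth $1$, and $J^*_0\ge\gamma^mH$.

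\begin{proposition}\label{prop:lower}
\textbf{Tower lower bound.} Let $\beta_0=0$, $\theta_0=0$, $\eta\le2H$, $\ell=\lceil\log_{3/2}(2H^2)\rceil$ and $m\ge2\ell$. On this chain,
\[
J_0(\pi_t)\le1\qquad\text{for all }t<\frac{2H}\eta\tow(m-2\ell).
\]
\end{proposition}
\begin{proof}
At state $i\le m$ and time $t$, let $p_i$ be the probability of \emph{go}, $z_i=\log(p_i/(1-p_i))$, and $g_i=Q_t(i,\text{go})-1$. Let $U_i=V_t(i)-1$ and $\alpha_i=\alpha_t(i)$. Then $U_{m+1}=H-1$, $\alpha_1=\eta$, $\alpha_{i+1}=\gamma p_i\alpha_i$ for $i<m$, and
\begin{equation}\label{eq:chain}
U_i=p_ig_i,\qquad g_i=\gamma U_{i+1}-\frac1H,\qquad z_i(t+1)-z_i(t)=2\alpha_ip_i(1-p_i)g_i .
\end{equation}
Let $T$ be the first time at which some $p_i$ exceeds $2/3$. For $t<T$, backward induction gives $U_i\le(2/3)^{m+1-i}H$. Hence $g_i\le-1/(2H)$ for all $i\le m-\ell$. In particular $J_0(\pi_t)=1+p_1g_1\le1$ for $t<T$. It remains to bound $T$ from below, assuming it is finite. Put $f_i(t)=D_t(i)/(2H)$.

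\emph{Each early state takes a logarithm.} Let $i\le m-\ell$. Up to time $T$ the logit $z_i$ is nonincreasing, so $p_i\le1/2$. By \eqref{eq:chain} its increments are at most $-\alpha_ip_i/(2H)\le-\alpha_{i+1}/(2H)$. Thus $z_i(t)\le-f_{i+1}(t)$, that is, $1/p_i\ge1+e^{f_{i+1}(t)}$. Since $\alpha_i\ge\alpha_{i+1}/p_i$, for $t<T$ we get
\[
f_i(t+1)-f_i(t)\ge\big(1+e^{f_{i+1}(t)}\big)\big(f_{i+1}(t+1)-f_{i+1}(t)\big).
\]
The increments of $f_{i+1}$ are at most $\eta/(4H)\le1/2$, and $e^{v+b}-e^v\le e^{1/2}e^vb$ for $0\le b\le1/2$. Summing over $t<T$, with $v=f_{i+1}(T)$, we find
\begin{equation}\label{eq:two}
f_i(T)\ge2v,\qquad f_i(T)\ge v+e^{-1/2}(e^v-1).
\end{equation}
For $v\ge1$ the last expression is at least $2^v$: this holds at $v=1$, and its derivative is the larger one from there on.

\emph{Some late state must move.} The state $j$ with $p_j>2/3$ at time $T$ satisfies $j>m-\ell$. Since $g_j\le H$, \eqref{eq:chain} gives $\log2<z_j(T)\le HD_T(j)/2=H^2f_j(T)$. Hence $f_{m-\ell+1}(T)\ge f_j(T)\ge1/(2H^2)$.

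Applying the first bound of \eqref{eq:two} $\ell$ times gives $f_{m-2\ell+1}(T)\ge1$. Applying the second $m-2\ell$ times gives $\eta T/(2H)=f_1(T)\ge\tow(m-2\ell)$.
\end{proof}

The upper and lower bounds meet. Let $\Gamma(t)$ be the supremum of the normalized gap $(1-\gamma)(J^*_0-J_0(\pi_t))\in[0,1]$ of unregularized policy gradient started from the uniform policy. The supremum is over all initial distributions and all MDPs with discount $\gamma$ having at most $2^H$ states and at most $2^H$ actions.

\begin{theorem}\label{thm:sharp}
\textbf{The worst-case optimality gap.} There is an absolute constant $c$ such that, for all sufficiently large $H$, all step sizes $2^{-H}\le\eta\le2H$ and all $t\ge1$,
\[
\big|\,\Gamma(t)-\gamma^{\log^*t}\,\big|\le c\,\frac{\log H}H .
\]
\end{theorem}
\begin{proof}
Let $j=\log^*t$. We use repeatedly that $0\le\gamma^a-\gamma^{a+b}\le b/H$ for integers $a,b\ge0$.

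Here $R=H$ and $C\le8He^{8H^3}$, so $b=\log^*C+3=O(\log H)$. By \eqref{eq:gap} with $\varepsilon=1$ and the bound $\Gamma\le1$,
\[
\Gamma(t)\le\gamma^{\max(j-b,0)}+\frac1H\le\gamma^j+\frac{b+1}H .
\]
If $j>H^2$, then $\gamma^j\le e^{-H}$ and the lower bound follows from $\Gamma\ge0$. Otherwise take the chain with $m=j+1+2\ell$, which has at most $2^H$ states for large $H$. Since $t\le\tow(j)<\tow(m-2\ell)$, Proposition~\ref{prop:lower} gives
\[
\Gamma(t)\ge\gamma^m-\frac1H\ge\gamma^j-\frac{2\ell+2}H .\qedhere
\]
\end{proof}

For a fixed normalized accuracy $\varepsilon\in(0,1)$, the worst-case number of gradient steps is therefore a tower of twos of height $H\log(1/\varepsilon)+O_\varepsilon(\log H)$. To leading order, this height is the number of backups that the contraction bound prescribes for Q-learning. For fixed $t$ the iterates are continuous in the temperature, so no bound that holds uniformly over small positive temperatures can improve on this height.

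\section{Related work}

The link between entropic policy gradients and soft value methods is due to \citet{PGQ}, \citet{PCL} and \citet{SCA}. Its convex-analytic form appears in \citet{NJG}, \citet{RM} and \citet{GSP}. Natural policy gradient cancels the occupancy factor in \eqref{eq:pg} and converges quickly \citep{AKLM,CCCWC}. \citet{Labbi} instead change the parameterization and the regularizer.

For the plain gradient under full support, \citet{AKLM} proved convergence at zero temperature. \citet{MXSS} obtained the rate $O(1/t)$ there and a geometric rate at positive temperature, and studied decaying temperatures for bandits. \citet{Lu} analyze a multi-stage schedule. \citet{LLW} allowed every step size at zero temperature and a wider range at positive temperature. Proposition~\ref{prop:ascent} follows their method of bounding the improvement state by state, and monotonicity for small steps is already in \citet{AKLM}. \citet{CSS} prove geometric convergence of the gradient flow in continuous spaces at fixed positive temperature, under conditions on the features that exclude finite action sets.

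The closest precedent for Proposition~\ref{prop:clock} is the finding that sampled softmax gradients try every action infinitely often. It is due to \citet{Mei23} for bandits and to \citet{Rob} for arbitrary step sizes; the latter deduce asymptotic convergence of REINFORCE in finite-horizon MDPs. Conservation of the logits is a standard tool, see \citet{AKLM} and \citet{Lat}. Our bound is a deterministic and quantitative counterpart, valid for discounted problems at all temperatures. To our knowledge, the comparison with soft backups and the resulting $\log^*$ law are new.

The strongest earlier lower bound we know is the double exponential of \citet{LWCC}. It holds for a uniform initial distribution, whereas ours uses a single starting state; Proposition~\ref{prop:full} shows that this difference is essential. Chains with exponentially small gradients appear in \citet{AKLM}. In ours, the gradients become far smaller than that as a result of training. Loss of coverage in post-training is the subject of \citet{Huang}, whose bounds we have not compared with ours.

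\section{Further work}

Our results concern finite MDPs, tabular policies and exact gradients. Sampled gradients break the monotonicity of Proposition~\ref{prop:ascent}, and we do not know whether the same law holds for REINFORCE. Theorem~\ref{thm:sharp} is a zero-temperature statement, and it would be useful to know the best annealing schedule and its worst-case time. Under full support, a factor $\log H$ remains between the top exponents of the upper and lower bounds.

\end{document}
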